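\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Simple Proof of Posterior Convergence Rates for Heteroscedastic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the posterior convergence rates stated by Hu (2010) for normal regression with unknown mean and variance functions. The proof applies Bernstein's inequality to one bounded transformation of the response. It needs no truncation of the variance and no condition on the covariates, which may be random or deterministic. For spline priors we improve the rate and correct the choice of dimension in the original statement. For rescaled Gaussian process priors we obtain the stated adaptive rate, including its power of the logarithm. Both results hold for all positive levels of regularity.
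\end{abstract}

\section{Introduction}

A posterior distribution is consistent when its mass gathers at the true parameter as the sample grows. Schwartz \cite{Schwartz} showed that this happens if the prior charges Kullback--Leibler neighborhoods of the truth and distant parameters can be rejected by tests. To measure the speed, let $p_\theta^{(n)}$ be the density of the data, $\Pi$ the prior, and
\[
\Pi_n(S)=\frac{\int_S p_\theta^{(n)}/p_{\theta_0}^{(n)}\,d\Pi(\theta)}{\int p_\theta^{(n)}/p_{\theta_0}^{(n)}\,d\Pi(\theta)}
\]
the posterior. It converges at the rate $\epsilon_n$ relative to a distance $d_n$ if, for some constant $M$,
\[
\Pi_n(\theta: d_n(\theta,\theta_0)>M\epsilon_n)\to0\quad\text{in probability under }\theta_0 .
\]
Ghosal, Ghosh and van der Vaart \cite{GGV} and Ghosal and van der Vaart \cite{GV} derived such rates from bounds on prior mass and Hellinger entropy.

For regression with an unknown error law or noise level, consistency was proved by Amewou-Atisso et al.\ \cite{AGGR} and by Choi and Schervish \cite{CS}. Jeong \cite{Jeong} obtained rates for an unknown constant variance by combining four tests. Jeong and Ghosal \cite{JG} treated a spline prior on the variance function when the mean is sparse and linear. Hu \cite{Hu} let both the mean and the variance be nonparametric, and stated one theorem for splines and one for Gaussian processes. That proof restricts the log-variance to $[-N_n,N_n]$ and covers the mean functions at radius $\epsilon_ne^{-N_n}$, so $N_n$ has to be balanced against the entropy and the tails of the prior.

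In this paper we avoid that restriction. We use a bounded statistic whose expectation is a globally Lipschitz function of the mean and the log-variance, and which measures the Hellinger distance to the truth. We follow the usual testing scheme of \cite{Schwartz,GGV}, but need neither a general rate theorem nor the existence of Hellinger tests. Tests based on bounded functions or concentration inequalities are well known \cite{Schwartz,AGGR,GN}; our contribution here is the choice of statistic. The spline theorem then follows by putting a grid on the coefficients. As printed in \cite{Hu}, that theorem holds only for some pairs of regularities. We determine these pairs, and obtain the claimed rate for all pairs after changing a minimum to a maximum.

Rates for Gaussian process priors were developed by van der Vaart and van Zanten \cite{VZ08,VZ09}, and the second theorem of \cite{Hu} is derived from \cite[Theorem 3.1]{VZ09}. The entropy bound there, however, is at radius of order $\epsilon_n(\log n)^{(d+1)/2}$, so it does not yield the claimed rate even apart from the factor $e^{-N_n}$. We take only the prior mass bound from \cite{VZ09}, and reach the claimed rate with an elementary covering lemma. The lemma uses the principle that scales giving little prior mass near the truth can be ignored, as in Rousseau and Szab\'o \cite{RS}. See \cite{CKP,HS} for related work on logarithmic factors and on the posterior of the scale.

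Section 2 sets out the model, Section 3 states the results, and Section 4 proves them from three lemmas. Section 5 is a short discussion. The lemmas are proved in the appendices.

\section{The model}

We observe $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in[0,1]^d$ and
\[
y_i=\eta(x_i)+V^{1/2}(x_i)\,e_i ,
\]
where the $e_i$ are independent standard normal variables. The covariates are either an independent sample from a distribution $Q$, independent of the errors, or fixed points with empirical distribution $Q$. No assumption is made on $Q$.

Put $f=\log V$ and $\theta=(\eta,f)$. Under the prior $\Pi$, which may depend on $n$, the functions $\eta$ and $f$ are independent. The letter $g$ stands for either of them, and $g_0$ for its true value.

\section{The main results}

Let $p_\theta(y|x)$ be the density of $N(\eta(x),V(x))$. The distance is the average Hellinger distance,
\[
d_n^2(\theta,\theta')=\iint\big(p_\theta^{1/2}-p_{\theta'}^{1/2}\big)^2\,dy\,dQ(x).
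\]
We write $\|\cdot\|_n$ for the norm of $L_2(Q)$, $\|\cdot\|_\infty$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

Throughout, $\eta_0$ and $V_0$ belong to the H\"older spaces $C^\alpha[0,1]^d$ and $C^\gamma[0,1]^d$ with $\alpha,\gamma>0$, and $V_0$ is bounded away from zero. Hence $f_0\in C^\gamma[0,1]^d$. We set $\nu=\min\{\alpha,\gamma\}$.

\subsection{Splines}

Let $d=1$ and fix an integer $q\ge\max\{\alpha,\gamma\}$. Let $B=(B_1,\dots,B_{J_n})^T$ be the B-splines of order $q$ on $K_n$ equal subintervals of $[0,1]$, where $J_n=q+K_n-1$. They are nonnegative and sum to one. The prior on each of $\eta$ and $f$ is the law of $\beta^TB$ with $\beta\sim N_{J_n}(0,I)$.

\begin{theorem}\label{spline}
If $J_n\to\infty$ and $J_n\log n=o(n)$, the posterior converges relative to $d_n$ at the rate
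\[
\epsilon_n=J_n^{-\nu}+\sqrt{J_n\log n/n}.
\]
In particular, $J_n\asymp(n/\log n)^{1/(1+2\nu)}$ gives the rate $(n/\log n)^{-\nu/(1+2\nu)}$.
\end{theorem}

To compare this with \cite{Hu}, put $J_n'=(n/\log n)^{1/(1+2\alpha)}$, $J_n''=n^{1/(2+2\gamma)}$ and
\[
\epsilon_n^*=\max\{(n/\log n)^{-\alpha/(1+2\alpha)},\ n^{-\gamma/(2+2\gamma)}\}.
\]
Theorem 1 of \cite{Hu} asserts the rate $\epsilon_n^*$ for $J_n\asymp\min\{J_n',J_n''\}$, assuming $\alpha,\gamma\ge1/2$ and a regularity condition on $Q$ that the uniform distribution satisfies. The last rate in Theorem~\ref{spline} is never slower than $\epsilon_n^*$. The original assertion is settled as follows.

\begin{corollary}\label{cor}
{\rm(a)} If $J_n\asymp\max\{J_n',J_n''\}$, the posterior converges at the rate $\epsilon_n^*$ for all $\alpha,\gamma$.

{\rm(b)} If $J_n\asymp\min\{J_n',J_n''\}$, it converges at the rate $\epsilon_n^*$ when $\gamma\le\alpha<\gamma+1/2$. For every other pair $(\alpha,\gamma)$ this fails for some $(\eta_0,V_0)$, with $Q$ uniform.
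\end{corollary}

\subsection{Gaussian process prior}

Let $W$ be the centered Gaussian field on $\mathbb R^d$ with $EW_xW_{x'}=e^{-|x-x'|^2}$, and let $W^a=(W_{ax}:x\in[0,1]^d)$. The prior on each of $\eta$ and $f$ is the law of $W^A$, where $A$ is independent of $W$ and $A^d$ has a Gamma distribution.

\begin{theorem}\label{gp}
The posterior converges relative to $d_n$ at the rate
\[
\epsilon_n=\max_{\kappa\in\{\alpha,\gamma\}}\epsilon_{n,\kappa},\qquad
\epsilon_{n,\kappa}=n^{-\kappa/(2\kappa+d)}(\log n)^{(d+1)\kappa/(2\kappa+d)} .
\]
\end{theorem}

This is Theorem 2 of \cite{Hu}, without the restriction $\alpha,\gamma\ge1/2$.

\section{The proofs for the main results}

Define
\[
\rho(g)=\|\min\{1,|g|\}\|_n,\qquad \dist(g,\mathcal G)=\inf_{g'\in\mathcal G}\|g-g'\|_n .
\]
Note that $\rho$ is subadditive and $\rho(g)\le\min\{1,\|g\|_n\}$. Let $\Phi$ be the standard normal distribution function, and let $U=(y-\eta_0(x))/V_0^{1/2}(x)$. Our statistic and its conditional mean are
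\begin{gather*}
\psi(x,y)=\big(\Phi(U+1)-\Phi(1/\sqrt2),\ \Phi(U-1)-\Phi(-1/\sqrt2)\big),\\
\mu_\theta(x)=E_\theta(\psi\mid x).
\end{gather*}
Both have length at most $\sqrt2$.

\begin{lemma}\label{stat}
For all $\theta,\theta'$, with constants depending only on $\|f_0\|_\infty$,
\begin{gather}
\|\mu_\theta-\mu_{\theta'}\|_n\lesssim\|\eta-\eta'\|_n+\|f-f'\|_n,\label{lip}\\
\|\mu_\theta\|_n\asymp d_n(\theta,\theta_0)\asymp\rho(\eta-\eta_0)+\rho(f-f_0).\label{equiv}
\end{gather}
\end{lemma}

No bound on $f$ or $f'$ is required. This gives a criterion that can be checked for the two priors separately.

\begin{lemma}\label{rate}
Let $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Suppose that for $g=\eta$ and for $g=f$:
\begin{enumerate}
\item[\rm(i)] there is a constant $C$ such that $\Pi(\|g-g_0\|_\infty\le C\epsilon_n)\ge e^{-Cn\epsilon_n^2}$ for large $n$;
\item[\rm(ii)] for all $\delta,L>0$ there are finite sets $\mathcal G_n$ with $\log\#\mathcal G_n=O(n\epsilon_n^2)$ such that, for large $n$,
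\[
\Pi\big(\dist(g,\mathcal G_n)>\epsilon_n+\delta\rho(g-g_0)\big)\le e^{-Ln\epsilon_n^2}.
\]
\end{enumerate}
Then the posterior converges at the rate $\epsilon_n$ relative to $d_n$.
\end{lemma}

These two lemmas suffice for splines. The term $\delta\rho(g-g_0)$ and the next lemma are used only for Theorem~\ref{gp}.

\begin{lemma}\label{cover}
Let $\delta>0$, let $s$ be a positive integer, and let $0\le a\le s^{1/d}$ and $\exp(-s^{1/d})\le r\le1$. There is a set $\mathcal G\subset L_2(Q)$ with $\log\#\mathcal G\le Cs$, where $C$ depends only on $\delta$ and $d$, such that
\[
\Pr\big(\rho(W^a-g_0)\le r,\ \dist(W^a,\mathcal G)>\delta r\big)\le2e^{-s}.
\]
\end{lemma}

\subsection{Proof for Theorem 1}

We use the standard approximation property of splines \cite[Lemmas 4.1 and 4.2]{GGV}: if $g_0\in C^\kappa[0,1]$ and $0<\kappa\le q$, there is a vector $\beta_0$ with $\|\beta_0\|_\infty\lesssim1$ and $\|\beta_0^TB-g_0\|_\infty\lesssim J_n^{-\kappa}$.

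The cube $\|\beta-\beta_0\|_\infty\le1/n$ has prior mass at least $(c/n)^{J_n}$ for some $c>0$. Since $\|\beta^TB\|_\infty\le\|\beta\|_\infty$ and $J_n\log n\le n\epsilon_n^2$, this gives (i).

For (ii), let $\mathcal G_n$ consist of the $(2n^2+1)^{J_n}$ splines with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Then $\dist(g,\mathcal G_n)\le1/n$ unless $\|\beta\|_\infty>n$, an event of probability at most $2J_ne^{-n^2/2}$. Lemma~\ref{rate} completes the proof. \qed

\subsection{Proof for Corollary 1}

For both $J_n\asymp J_n'$ and $J_n\asymp J_n''$ we have $\sqrt{J_n\log n/n}\lesssim\epsilon_n^*$. So Theorem~\ref{spline} gives the rate $\epsilon_n^*=\max\{(J_n')^{-\alpha},(J_n'')^{-\gamma}\}$ whenever $J_n^{-\nu}\lesssim\epsilon_n^*$. This is clear in (a). It also holds in (b) if $\gamma\le\alpha<\gamma+1/2$, because then $\nu=\gamma$ and $J_n\asymp J_n''$.

It remains to give the counterexample. If $\alpha<\gamma$ then $J_n\asymp J_n''=o(J_n')$, and if $\alpha\ge\gamma+1/2$ then $J_n\asymp J_n'=o(J_n'')$. In both cases $J_n^{-\nu}/\epsilon_n^*\to\infty$. Let $Q$ be uniform and put
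\[
\Delta_n(g)=\inf_\beta\rho(g-\beta^TB)/\epsilon_n^* .
\]
The $\rho$-distance $c$ from $\cos2\pi x$ to the polynomials of degree less than $q$ is positive, since a finite-dimensional space is closed under convergence in measure. The functions $g_n(x)=K_n^{-\nu}\cos(2\pi K_nx)$ are bounded in $C^\nu[0,1]$. Rescaling each subinterval and using $\rho(tg)\ge t\rho(g)$ for $0\le t\le1$, we get $\Delta_n(g_n)\ge cK_n^{-\nu}/\epsilon_n^*\to\infty$.

The $\Delta_n$ are continuous, even and subadditive on $C^\nu[0,1]$. If they were pointwise bounded, Baire's theorem would bound them uniformly on some ball, and hence on every bounded set. So $\sup_n\Delta_n(g_0)=\infty$ for some $g_0\in C^\nu[0,1]$. Take $\theta_0=(g_0,0)$ if $\nu=\alpha$, and $\theta_0=(0,g_0)$ otherwise. By (\ref{equiv}), for each $M$ the set $\{d_n(\theta,\theta_0)\le M\epsilon_n^*\}$ contains no pair of splines for infinitely many $n$, and then has posterior mass zero. \qed

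\subsection{Proof for Theorem 2}

By \cite[Theorem 3.1, inequality (3.5)]{VZ09}, if $g_0\in C^\kappa[0,1]^d$ with $\kappa>0$, then for some $C$ and all large $n$,
\[
\Pr(\|W^A-g_0\|_\infty\le C\epsilon_{n,\kappa})\ge e^{-Cn\epsilon_{n,\kappa}^2}.
\]
This gives (i).

For (ii), put $s=\lceil L'n\epsilon_n^2\rceil$ with $L'$ a large constant. Then $s$ grows at least as fast as a power of $n$, and $s\le n$ for large $n$. Apply Lemma~\ref{cover}, with $\delta/2$ in place of $\delta$, to each $a\in n^{-2}\mathbb Z\cap[0,s^{1/d}]$ and each power of two $r\in[1/(2n),1]$. For large $n$ there are at most $n^4$ such pairs, so the union $\mathcal G_n$ of the resulting sets has $\log\#\mathcal G_n=O(s)$.

Let $\bar A=\lfloor n^2A\rfloor/n^2$. Given $A$, the process $W^A-W^{\bar A}$ is centered Gaussian with pointwise variance at most $2d/n^4$. Jensen's inequality gives $E\exp\{n^4\|W^A-W^{\bar A}\|_n^2/(8d)\}\le\sqrt2$. Thus, outside an event of probability at most
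\begin{equation}\label{bad}
\Pr(A^d>s)+\sqrt2\,e^{-n^2/(8d)}+2n^4e^{-s},
\end{equation}
we have $A^d\le s$ and $\|W^A-W^{\bar A}\|_n\le1/n$, and none of the events in Lemma~\ref{cover} occurs. Take the smallest $r$ in our list with $r\ge\rho(W^{\bar A}-g_0)$. Then $r\le2\rho(W^A-g_0)+3/n$, so for large $n$
\[
\dist(W^A,\mathcal G_n)\le1/n+\delta r/2\le\epsilon_n+\delta\rho(W^A-g_0).
\]
The Gamma distribution has an exponential tail, so (\ref{bad}) is eventually below $e^{-Ln\epsilon_n^2}$ if $L'$ is large enough. This proves (ii), and Lemma~\ref{rate} applies. \qed

\section{Discussion}

Small variances make the Hellinger entropy of this model large, because two narrow normal densities with nearby means are far apart. A test does not have to tell two such densities apart. It only has to separate them from the truth, and the statistic $\psi$ does this uniformly in the variance. The unknown variance function therefore imposes the same conditions on its prior as the mean does.

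We have not tried to improve the logarithmic factor in Theorem~\ref{gp}. It enters only through the prior mass bound, so a smaller power in that bound would carry over to the posterior.

\section*{Appendix A. Proof of Lemma 1}

Fix $x$ and put $u=(\eta-\eta_0)/V_0^{1/2}$ and $v=f-f_0$, so that $U\sim N(u,e^v)$ under $\theta$. With $Z$ an independent standard normal variable,
\[
E_\theta\Phi(U\pm1)=\Pr(Z-U\le\pm1)=\Phi(z_\pm),\qquad z_\pm=\frac{u\pm1}{\sqrt{1+e^v}} .
\]
In particular $\mu_{\theta_0}=0$. The derivatives of $\Phi(z_\pm)$ in $u$ and $v$ are bounded in absolute value by $\Phi'(z_\pm)$ and $|z_\pm|\Phi'(z_\pm)$, hence by $1$. This proves (\ref{lip}).

The formulas
\[
u=\frac{z_++z_-}{z_+-z_-},\qquad e^v=\frac4{(z_+-z_-)^2}-1
\]
express $(u,v)$ as a smooth function of $\mu_\theta(x)$ on a small closed disc about $0$. So $|(u,v)|\lesssim|\mu_\theta(x)|$ when $\mu_\theta(x)$ lies in this disc, and $1\lesssim|\mu_\theta(x)|$ otherwise. This is the first inequality in
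\begin{equation}\label{cycle}
\min\{1,|(u,v)|\}\lesssim|\mu_\theta(x)|\lesssim h(x)\lesssim\min\{1,|(u,v)|\},
\end{equation}
where $h(x)$ is the Hellinger distance between $p_\theta(\cdot|x)$ and $p_{\theta_0}(\cdot|x)$. The second follows from $|\mu_\theta|\le\sqrt2\int|p_\theta-p_{\theta_0}|\,dy\le2\sqrt2\,h$. For the third, write
\begin{equation}\label{llr}
\ell_\theta:=\log\frac{p_\theta}{p_{\theta_0}}
=-\frac{v-1+e^{-v}+u^2e^{-v}}2+\frac{1-e^{-v}}2(U^2-1)+ue^{-v}U .
\end{equation}
Under $\theta_0$ the last two terms have mean zero. Hence $h^2\le-E_{\theta_0}(\ell_\theta\mid x)\lesssim u^2+v^2$ if $|(u,v)|\le1$, while $h^2\le2$ always. Taking $L_2(Q)$ norms in (\ref{cycle}) gives (\ref{equiv}). \qed

\section*{Appendix B. Proof of Lemma 2}

\emph{The denominator.} Let $\mathcal B$ be the product of the two balls in (i), and let $\bar\ell$ be the average of $\ell_\theta$ under $\Pi(\cdot\mid\mathcal B)$. On $\mathcal B$ we have $|u|,|v|\lesssim\epsilon_n$. By (\ref{llr}), the mean and second moment of $\bar\ell(x_i,y_i)$ under $\theta_0$ are $O(\epsilon_n^2)$, uniformly in $i$. The inequalities of Jensen and Chebyshev give a constant $L$ such that, with probability tending to one,
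\begin{equation}\label{den}
\int\frac{p_\theta^{(n)}}{p_{\theta_0}^{(n)}}\,d\Pi\ge\Pi(\mathcal B)\exp\Big\{\sum_i\bar\ell(x_i,y_i)\Big\}\ge e^{-(L-1)n\epsilon_n^2}.
\end{equation}

\emph{The test.} For a parameter $\vartheta$ put $T_\vartheta=\sum_i\mu_\vartheta(x_i)\cdot\psi(x_i,y_i)$. Under any $\theta$, and for either type of covariates, the summands are independent and bounded by $2$, their variances sum to at most $2n\|\mu_\vartheta\|_n^2$, and $E_\theta T_\vartheta=n\langle\mu_\vartheta,\mu_\theta\rangle_n$. Bernstein's inequality gives, for either sign,
\begin{equation}\label{bern}
P_\theta\big(\pm(T_\vartheta-E_\theta T_\vartheta)\ge n\|\mu_\vartheta\|_n^2/4\big)\le e^{-n\|\mu_\vartheta\|_n^2/75}.
\end{equation}

Apply (ii) with the above $L$ and a small $\delta$, and let $\Theta_n$ be the product of the two finite sets. By Lemma~\ref{stat}, every $\theta$ outside an exceptional set of prior mass at most $2e^{-Ln\epsilon_n^2}$ has a $\vartheta\in\Theta_n$ with
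\begin{equation}\label{near}
\|\mu_\theta-\mu_\vartheta\|_n\le C_1\epsilon_n+\|\mu_\theta\|_n/6,
\end{equation}
where $C_1$ is a constant. For $M\ge6C_1$, let $\mathcal R$ be the event that $T_\vartheta>n\|\mu_\vartheta\|_n^2/4$ for some $\vartheta\in\Theta_n$ with $\|\mu_\vartheta\|_n\ge M\epsilon_n/2$. Since $E_{\theta_0}T_\vartheta=0$, (\ref{bern}) gives $P_{\theta_0}(\mathcal R)\le\#\Theta_n\,e^{-M^2n\epsilon_n^2/300}\to0$ for large $M$.

\emph{The numerator.} Let $S=\{\theta:\|\mu_\theta\|_n>M\epsilon_n\}$. If $\theta\in S$ is not exceptional, the right side of (\ref{near}) is at most $\|\mu_\theta\|_n/3$. Hence $\|\mu_\vartheta\|_n\ge M\epsilon_n/2$ and $\|\mu_\theta-\mu_\vartheta\|_n\le\|\mu_\vartheta\|_n/2$. It follows that $E_\theta T_\vartheta\ge n\|\mu_\vartheta\|_n^2/2$, so $P_\theta(\mathcal R^c)\le e^{-M^2n\epsilon_n^2/300}$ by (\ref{bern}). For large $M$, therefore,
\[
E_{\theta_0}\Big[1_{\mathcal R^c}\int_S\frac{p_\theta^{(n)}}{p_{\theta_0}^{(n)}}\,d\Pi\Big]=\int_SP_\theta(\mathcal R^c)\,d\Pi\le3e^{-Ln\epsilon_n^2}.
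\]
With (\ref{den}) and Markov's inequality, this shows that $\Pi_n(S)\to0$ in probability. The lemma follows from (\ref{equiv}). \qed

\section*{Appendix C. Proof of Lemma 3}

We may assume that $\Pr(\rho(W^a-g_0)\le r)\ge e^{-s}$, since otherwise $\mathcal G=\{0\}$ will do. Let $W^a=\sum_j\lambda_j^{1/2}Z_j\phi_j$ be the Karhunen--Lo\`eve expansion in $L_2(Q)$. Here the $Z_j$ are independent standard normal, the $\phi_j$ are orthonormal, $\lambda_1\ge\lambda_2\ge\cdots$, and $\sum_j\lambda_j\phi_j^2=1$ $Q$-almost everywhere. Put $N=\lceil s/r^2\rceil\le2s/r^2$ and $\tau(m)=\sum_{j>m}\lambda_j$. We bound the eigenvalues in two steps and then round the coefficients.

\medskip\noindent\emph{Step 1. We show that}
\begin{equation}\label{det}
\sum_j\log(1+N\lambda_j)\le30s .
\end{equation}
If $r>1/2$, the sum is at most $N\le8s$. For $r\le1/2$ we use a determinant recursion familiar from Gaussian process optimization \cite{SKKS}. Fix $p$ and put
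\[
b=(\lambda_j^{1/2}\phi_j)_{j\le p},\qquad\Lambda=\int bb^T\,dQ,\qquad F=\log\det(I+N\Lambda).
\]
Draw $X_1,\dots,X_N$ from $Q$, independently of each other and of $W$. Let $S_k=I+\sum_{i\le k}b(X_i)b(X_i)^T$ and $D_k=(\det S_k)^{-1/2}$. Completing the square in $Z_1,\dots,Z_p$, and then using $e^{-t^2/2}\ge1-\min\{1,t^2\}$, we get
\[
ED_N\ge E\exp\Big\{-\frac12\sum_{i\le N}(W^a-g_0)^2(X_i)\Big\}\ge e^{-s}(1-r^2)^N\ge e^{-5s}.
\]

On the other hand, $D_{k+1}=D_k(1+t_k)^{-1/2}\le D_k(1-t_k/4)$, where $t_k=b(X_{k+1})^TS_k^{-1}b(X_{k+1})\in[0,1]$. Given $S_k$, the mean of $t_k$ is $\tr(S_k^{-1}\Lambda)$. By monotonicity and concavity of $\log\det$,
\[
F\le\log\det(S_k+N\Lambda)\le-2\log D_k+N\tr(S_k^{-1}\Lambda).
\]
Together with the convexity of $t\log t$, this yields
\[
ED_{k+1}\le E\Big[D_k\Big(1-\frac{F+2\log D_k}{4N}\Big)\Big]\le ED_k\,\Big(1-\frac{F+2\log ED_k}{4N}\Big).
\]
Since $ED_k\ge ED_N\ge e^{-5s}$ and $D_0=1$, iteration gives $e^{-5s}\le e^{-(F-10s)/4}$. Thus $F\le30s$ for every $p$, which is (\ref{det}).

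As $\min\{1,t\}\le2\log(1+t)$, we have $\sum_j\min\{1,N\lambda_j\}\le60s$. Hence $N\lambda_j<1$ for $j>60s$, and
\begin{equation}\label{tail}
\tau(60s)\le60s/N\le60r^2 .
\end{equation}

\medskip\noindent\emph{Step 2. We find $m$ with $s\le m\le C(\delta,d)s$ and $\tau(m)\le\delta^2r^2/5$.}
Let $\chi_\omega(x)=e^{ia\omega\cdot x}$ and $w(\omega)=(4\pi)^{-d/2}e^{-|\omega|^2/4}$. The covariance of $W^a$ is $\int\chi_\omega(x)\overline{\chi_\omega(x')}\,w(\omega)\,d\omega$. By the variational characterization of eigenvalue sums,
\[
\tau(m)=\min_{\dim H\le m}\int\dist^2(\chi_\omega,H)\,w(\omega)\,d\omega ,
\]
where $H$ runs over subspaces of complex $L_2(Q)$. Let $H$ attain the minimum for $60s$. Take $R\ge1$ and $k=\lceil e^2dRs^{1/d}\rceil$. Let $H'$ be spanned by the polynomials of degree less than $k$ and the spaces $\chi_\zeta H$, where $\zeta$ runs over the $2d$ signed coordinate vectors. Its dimension is at most $m=k^d+120ds$.

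If $\|\omega\|_\infty\le R$, then $|a\omega\cdot x|\le k/e^2$, and Taylor's formula gives $\dist(\chi_\omega,H')\le(k/e^2)^k/k!\le e^{-k}$. Otherwise $\omega\cdot\zeta>R$ for some $\zeta$. Then $w(\omega)\le e^{-R/4}w(\omega-\zeta)$, and $\dist(\chi_\omega,H')\le\dist(\chi_{\omega-\zeta},H)$ because multiplication by $\chi_\zeta$ is an isometry. Integrating over $\omega$, and using (\ref{tail}) and $r\ge\exp(-s^{1/d})$, we obtain
\[
\tau(m)\le e^{-2k}+2de^{-R/4}\tau(60s)\le(1+120d)e^{-R/4}r^2 .
\]
A large $R$, depending only on $\delta$ and $d$, gives the claim.

\medskip\noindent\emph{Step 3. Rounding.}
Put $h=\delta r/\sqrt{5m}$. Round each $\lambda_j^{1/2}Z_j$ toward zero to an integer multiple $hk_j$ of $h$, and let $\widehat W=\sum_jhk_j\phi_j$. Almost surely this is a finite sum. We have
\[
\|W^a-\widehat W\|_n^2\le h^2\sum_j\xi_j,\qquad\xi_j=\min\{1,\lambda_jZ_j^2/h^2\}.
\]
The $\xi_j$ are independent, $Ee^{\xi_j}\le e^{2E\xi_j}$, and $\sum_jE\xi_j\le m+\tau(m)/h^2\le2m$. Hence
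\begin{equation}\label{round}
\Pr(\|W^a-\widehat W\|_n>\delta r)\le e^{4m-5m}\le e^{-s}.
\end{equation}

To count the likely values of $\widehat W$ we sum square roots of probabilities, a device used by Walker \cite{Walker}. For $l\ne0$, Markov's inequality gives $\Pr(k_j=l)\le3\lambda_j^2/(lh)^4$. Also $6/h^2\le C_2N$ for some $C_2=C_2(\delta,d)\ge1$. By independence and (\ref{det}),
\[
\sum_g\Pr(\widehat W=g)^{1/2}\le\prod_j(1+6\lambda_j/h^2)\le\prod_j(1+N\lambda_j)^{C_2}\le e^{30C_2s}.
\]
Put $C=60C_2+2$, and let $\mathcal G$ be the set of values of $\widehat W$ with probability at least $e^{-Cs}$. Then $\#\mathcal G\le e^{Cs}$ and $\Pr(\widehat W\notin\mathcal G)\le e^{-Cs/2}e^{30C_2s}=e^{-s}$. With (\ref{round}), this proves the lemma. \qed

\end{document}
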